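# Accuracy versus distribution-free independence in nearest-neighbour imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A missing real value is imputed at a given covariate value from $n$ independent identically distributed complete records. We ask how accurate its distribution can be if its maximal correlation with the data must be at most $\rho$ for every data distribution. Let $k\to\infty$ and $k/n\to0$. For random $k$-nearest-neighbour imputation the published bound $k^{-1/2}$ fails when the covariates are random, and the correct worst-case order is $k^{-1/4}$. We then optimise over all imputation methods, assuming that the distance to the given covariate value takes infinitely many values. Suppose that the conditional distribution is constant on the nearest fraction $k/n$ of the population and arbitrary elsewhere. If $k\rho^2\to T>0$, the minimax total variation error converges to an explicit function of $T$, which vanishes exactly when $T\ge4$. The threshold is attained by donor probabilities that follow a cycloid. For smoothness classes defined by the probability of balls, we obtain the optimal rate and a variational formula for its constant.

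*Keywords:* Hot deck; Imputation; k-Nearest-neighbour; Maximal correlation; Minimax error

## 1. Introduction

Suppose that a record has a missing value, and that we fill it in with the help of a sample of complete records. A real observation would have the correct conditional distribution, and it would be independent of the other records. An imputed value cannot have both properties exactly, because it can only acquire the right distribution by depending on the data. We determine how close to both it can come.

The question originates with Dahl (2007), who studied the random $k$-nearest-neighbour (RKNN) hot deck of Little (1988). This algorithm copies the value of a donor drawn uniformly among the $k$ nearest records. Dahl's first theorem concerns the distribution of the imputed value. His second states that its correlation with any function of the data is at most $k^{-1/2}$, whatever the data distribution. He takes $k=\sqrt n$ as a compromise between the two.

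Accuracy has received most of the attention. Consistency of weighted neighbour rules goes back to Stone (1977). Pashmchi et al. (2025) give convergence rates for the distribution that RKNN draws from, and Viel et al. (2025) give second-order bias bounds for the resulting means. Samworth (2012) finds the neighbour weights that minimise asymptotic classification risk. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of estimators with a given bias. These results do not settle Dahl's question, in which a variance must be small *relative to the variance of the imputed value*, for every distribution.

Known tools do give one valid guarantee. Take the nearest neighbour in a random subsample of size $\lfloor n\rho^2\rfloor$, as in bagging (Hall and Samworth, 2005). The variance bound for U-statistics (Hoeffding, 1948) shows that the correlation is at most $\rho$. But if $k\rho^2\to T$ and $k/n\to0$, the donor falls outside the nearest fraction $k/n$ of the population with limiting probability $e^{-T}$, which is never zero.

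We show that the best possible error, over all methods, is the function $\Delta(T)$ given by

$$
T=\frac{4\alpha^3}{\pi^2(\alpha-\tan\alpha)},\qquad
\Delta(T)=\frac{\sin^3\alpha}{\sin\alpha-\alpha\cos\alpha},\qquad \frac\pi2<\alpha\le\pi, \tag{1}
$$

and by $\Delta(T)=0$ for $T\ge4$. The first formula increases from 0 to 4 with $\alpha$, because $\alpha-\tan\alpha$ decreases from $\infty$ to $\pi$.

Section 2 defines the two criteria. Section 3 corrects the correlation bound for RKNN. Section 4 reduces arbitrary imputation methods to nearest-neighbour rules, and Section 5 finds the optimal rules. Section 6 discusses the assumptions, Section 7 gives numerical values, and Section 8 concludes.

## 2. Two ways in which an imputed value can be wrong

Let $\mathbf Z=(Z_1,\dots,Z_n)$ be independent identically distributed complete records $Z_i=(X_i,Y_i)$. The covariate $X_i$ has distribution $\mu$ on a separable metric space with distance $d$. Given $X_i=x$, the real response $Y_i$ has distribution $P_x$.

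The recipient has a given covariate value $x_0$, and its missing response has distribution $P_{x_0}$. This is the situation when only the response can be missing, it is missing at random, and we condition on the number of complete records. We assume that $d(x_0,\cdot)$ takes infinitely many values.

An *imputation method* $A$ is any Markov kernel that produces a real value $Y^*$ from $\mathbf Z$. It need not be a hot deck.

**Dependence.** Let $\rho(A)$ be the smallest $\rho$ such that

$$
\operatorname{Var}E(\varphi(Y^*)\mid\mathbf Z)\le\rho^2\operatorname{Var}\varphi(Y^*)
$$

for all bounded measurable $\varphi$ and *all* distributions of the records. Equivalently, $|\operatorname{cor}(\varphi(Y^*),F(\mathbf Z))|\le\rho$ whenever the correlation is defined. This is the worst case of the maximal correlation (Rényi, 1959). For a hot deck that chooses its donor from the covariates, it is the quantity Dahl considers, since $Y$ may be replaced by $\varphi(Y)$.

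**Error.** Put $u(x)=\mu\{x':d(x_0,x')<d(x_0,x)\}$. For a nondecreasing function $\omega:[0,1]\to[0,1]$, let $\mathcal P_\omega$ consist of the models with

$$
\mathrm{TV}(P_x,P_{x_0})\le\omega(u(x))\quad\text{for $\mu$-almost all }x,
$$

where $\mathrm{TV}(P,Q)=\sup_D|P(D)-Q(D)|$. Measuring smoothness by the probability of balls follows Chaudhuri and Dasgupta (2014). Define

$$
e_\omega(A)=\sup_{\mathcal P_\omega}\mathrm{TV}(\mathrm{Law}(Y^*),P_{x_0}),\qquad
M_n(\omega,\rho)=\inf_{A:\,\rho(A)\le\rho}e_\omega(A).
$$

The basic case is $\omega_k(u)=1\{u\ge k/n\}$. It says that the nearest fraction $k/n$ of the population are valid donors, and it assumes nothing about the others.

## 3. RKNN imputation

Order the records by distance from $x_0$, breaking ties at random. A *rank rule* is a probability vector $w=(w_0,\dots,w_n)$. It returns the response of the $j$th nearest record with probability $w_j$, and the constant 0 with probability $w_0$. RKNN has $w_1=\dots=w_k=1/k$. All sums over $j$ start at $j=1$.

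Let $(U_i,V_i)$, $i\le n$, be independent and uniform on the unit square. For a bounded measurable $\Phi$, let $\Phi_j$ be its value at the pair with the $j$th smallest first coordinate $U_{(j)}$. Let $r(w)$ be the smallest constant such that

$$
\operatorname{Var}\sum_jw_j\Phi_j\le r(w)^2\sum_jw_jE\Phi_j^2\quad\text{for all }\Phi. \tag{2}
$$

Then

$$
\rho(w)\le r(w),\qquad e_\omega(w)\le B_\omega(w):=w_0+\sum_jw_jE\,\omega(U_{(j)}). \tag{3}
$$

To see this, let $U_i\ge u(X_i)$ be the randomised probability transform of $d(x_0,X_i)$. These variables are uniform, and they order the records as required. Convexity of total variation gives the second inequality.

For the first, centre $\varphi$ so that $E\varphi(Y^*)=0$, and represent $\varphi(Y_i)$ as $\Phi(U_i,V_i)$. Given the data and the $U_i$, the mean of $\varphi(Y^*)$ is a constant plus $\sum w_j\Phi_j$. Moreover $\sum w_jE\Phi_j^2\le\operatorname{Var}\varphi(Y^*)$, so (2) applies.

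**Lemma 1.** *Let $v_1,\dots,v_n$ be real, with $v_n=0$, and let $\gamma_1,\gamma_2\ge0$. Suppose that for all real $\phi_1,\dots,\phi_n$, with $Q=\sum w_j\phi_j^2$,*

$$
\Big(\sum_j(w_j-v_j)\phi_j\Big)^2\le\gamma_1^2Q,\qquad
\sum_i\Big(\sum_{j=i}^{n-1}v_j(\phi_j-\phi_{j+1})\Big)^2\le\gamma_2^2Q.
$$

*Then $r(w)\le\gamma_1+\gamma_2$.*

**Proof.** The Efron–Stein inequality states that a square integrable function $S$ of independent variables satisfies $\operatorname{Var}S\le\sum_iE(S-S_i)^2$, whenever $S_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Take $S=\sum v_j\Phi_j$, and let $S_i$ be the same statistic with the $i$th pair deleted. Deleting the pair of rank $i$ lowers $S$ by $\sum_{j=i}^{n-1}v_j(\Phi_j-\Phi_{j+1})$. Hence $\operatorname{Var}S\le\gamma_2^2\sum w_jE\Phi_j^2$.

The second moment of $\sum(w_j-v_j)\Phi_j$ is at most $\gamma_1^2\sum w_jE\Phi_j^2$. Add the two standard deviations. □

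**Theorem 1.** *For $1\le k\le n$, RKNN has $\rho\le4k^{-1/4}$. If $k\to\infty$ and $k/n\to0$, there are distributions, depending on $n$, with a binary covariate and a binary response for which*

$$
\operatorname{cor}\big(Y^*,E(Y^*\mid\mathbf Z)\big)^2\sim\frac{\pi-1}{\sqrt{2\pi}}\,k^{-1/2}.
$$

**Proof.** Let $m=\lceil\sqrt k\rceil$ and $v_j=k^{-1}\min\{1,(k-j)_+/m\}$. By Cauchy–Schwarz we may take $\gamma_1^2=m/k$. The inner sum in the second condition of Lemma 1 is zero for $i\ge k$, and in general it equals

$$
v_i\phi_i-\sum_{j>i}(v_{j-1}-v_j)\phi_j.
$$

The squares of the first terms sum to at most $Q/k$. The square of each second term is at most $Q/(km)$. We may therefore take $\gamma_2=k^{-1/2}+m^{-1/2}$, and the upper bound follows.

For the example, let $X=x_0$ with probability $k/n$, and let $X$ be one other point otherwise. Put $Y=1\{X\ne x_0\}$. The number $N$ of records at $x_0$ is binomial, and

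$$
H=E(Y^*\mid\mathbf Z)=(k-N)_+/k.
$$

The variable $(k-N)/\sqrt k$ is asymptotically standard normal and has bounded fourth moments. Thus $EH\sim(2\pi k)^{-1/2}$ and $\operatorname{Var}H\sim(\pi-1)/(2\pi k)$. The squared correlation is $\operatorname{Var}H/\{EH(1-EH)\}$. □

With $k=\sqrt n$ the correlation can thus be of order $n^{-1/8}$, whereas Theorem 2 of Dahl (2007) states the bound $n^{-1/4}$. The argument there treats the set of neighbours as fixed, and it is valid conditionally on the covariates. The additional dependence arises at the edge of the neighbourhood. The same mechanism affects trimmed means, for which Stigler (1973) proposed smooth trimming.

## 4. Reduction to rank rules

We now show that no method improves on rank rules, at any sample size. Using Ramsey's theorem to make an algorithm depend only on ranks is an idea from computer science (Moran et al., 1985; Alon et al., 2019).

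**Theorem 2.** *For every imputation method $A$ there is a rank rule $w$ with $r(w)\le\rho(A)$ and $B_\omega(w)\le e_\omega(A)$ for all $\omega$ simultaneously. Consequently*

$$
M_n(\omega,\rho)=\min\{B_\omega(w):r(w)\le\rho\}. \tag{4}
$$

*If $A$ always returns the response of one of the $k$ nearest records, then $w_1+\dots+w_k=1$.*

**Proof.** Presenting the records to $A$ in random order preserves the law of $Y^*$. By convexity of the variance it does not increase $\rho(A)$. We may therefore assume that $A$ is symmetric.

Fix an infinite set of points at distinct positive distances from $x_0$. Given $n$ of them, attach independent uniform responses on $[0,1]$. Record the probabilities that $A$ returns none of these responses, the nearest one, the second nearest one, and so on. This assigns a probability vector to each $n$-subset.

Ramsey's (1930) theorem says that if the $n$-subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $n$-subsets in one colour. Apply it with finer and finer partitions of the simplex, and take a limit point. We obtain a vector $w$ such that, for every $N$, there are points $x_1,\dots,x_N$ whose $n$-subsets all have vectors within $1/N$ of $w$. We number these points by increasing distance. The last assertion of the theorem is immediate from this construction.

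Put $X_i=x_{\lceil NU_i\rceil}$. Below we give each record a label $\ell_i$ from a finite set, with the pairs $(X_i,\ell_i)$ independent and identically distributed. Independently, draw a *code* $\xi=(\xi_\ell)$ of independent uniform numbers, and put $Y_i=\xi_{\ell_i}$. For each fixed code, the records are independent and identically distributed.

Condition on $\Omega=(X_i,\ell_i)_{i\le n}$, and suppose that the covariates are distinct and that the labels are distinct. In both constructions below this event has probability tending to one as $N\to\infty$. On averaging over the code, the responses are independent uniform variables. Hence $A$ returns the $j$th nearest response with conditional probability within $1/N$ of $w_j$. It returns an unused code value with probability zero, since such a value is continuous and independent of $Y^*$.

*Dependence.* Take $\ell_i=(\lceil NU_i\rceil,\lceil NV_i\rceil)$. For continuous $\Phi$, define $\varphi_\xi(\xi_\ell)=\Phi(\ell/N)$, and put $\varphi_\xi=0$ off the code. For almost every code,

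$$
\operatorname{Var}_\Omega E(\varphi_\xi(Y^*)\mid\Omega,\xi)\le\rho(A)^2E(\varphi_\xi(Y^*)^2\mid\xi).
$$

Averaging over $\xi$ and using convexity of the variance gives

$$
\operatorname{Var}E(\varphi_\xi(Y^*)\mid\Omega)\le\rho(A)^2E\varphi_\xi(Y^*)^2.
$$

As $N\to\infty$, bounded convergence turns this into (2) with the constant $\rho(A)$. Both sides of (2) are continuous in $\Phi\in L^2([0,1]^2)$. Therefore $r(w)\le\rho(A)$.

*Error.* Take $\ell_i=(\sigma_i,\lceil NV_i\rceil)$, where $\sigma_i\in\{0,1\}$ is drawn independently of $V_i$, with

$$
P(\sigma_i=1\mid X_i=x_t)=\omega((t-1)/N).
$$

Let $P_{x_0}$ be uniform on the code values with $\sigma=0$. Since $u(x_t)=(t-1)/N$, almost every code gives a model in $\mathcal P_\omega$. Its error is at least the probability that $Y^*$ misses the support of $P_{x_0}$. A monotone function is continuous almost everywhere, so the average of this probability over the code converges to

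$$
1-\sum_jw_j\{1-E\,\omega(U_{(j)})\}=B_\omega(w).
$$

Together with (3), this proves (4). The minimum exists because the constraint set is nonempty and compact. □

## 5. The optimal trade-off

We first pass from (4) to a continuous problem. For a bounded integrable $g\ge0$ on $[0,\infty)$, let $\Lambda(g)$ be the smallest constant such that

$$
\int_0^\infty\Big(\int_t^\infty\phi'g\Big)^2dt\le\Lambda(g)\int_0^\infty\phi^2g \tag{5}
$$

for all Lipschitz $\phi$ on $[0,\infty)$ with bounded support. Let $\mathcal G$ be the set of $g$ with

$$
0\le g\le1,\qquad \int g\le1,\qquad \Lambda(g)\le1.
$$

For absolutely continuous $g$, write $I(g)=\int_{g>0}g'^2/g$.

**Lemma 2.** *Let $b>0$. Let $g\ge0$ be absolutely continuous and zero on $[nb,\infty)$, with $\int g\le1$. The rank rule with $w_j=\int_{(j-1)b}^{jb}g$ for $j\ge1$ satisfies*

$$
r(w)\le\sqrt{b\Lambda(g)}+b\sqrt{I(g)}.
$$

**Proof.** Use Lemma 1 with $v_j=bg(jb)$. Integration by parts and Cauchy–Schwarz give

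$$
(w_j-v_j)^2=\Big(\int_{(j-1)b}^{jb}(t-(j-1)b)\,g'(t)\,dt\Big)^2\le b^2w_j\int_{(j-1)b}^{jb}\frac{g'^2}{g}.
$$

Hence we may take $\gamma_1=b\sqrt{I(g)}$.

Since $g$ is continuous, (5) extends by approximation to the step function equal to $\phi_j$ on $((j-1)b,jb]$. On the $i$th interval, the inner integral becomes $-b^{-1}\sum_{j=i}^{n-1}v_j(\phi_j-\phi_{j+1})$. Hence we may take $\gamma_2^2=b\Lambda(g)$. □

For $h>0$, define the *profile* $g_n$ of a rank rule as the density of the measure $\sum_jw_j\mathrm{Law}(nhU_{(j)})$.

**Lemma 3.** *Let $h=h_n\to0$ and $nh\to\infty$.*

*(a) For any rank rules with $r(w)^2\le h$, the profiles satisfy $g_n\le1$, and all their weak-star limit points in $L^\infty$ belong to $\mathcal G$.*

*(b) Let $g\in\mathcal G$, $a\ge0$, $\int t^ag<\infty$ and $\varepsilon>0$. There is a $\tilde g\ge0$ with $\int\tilde g=\int g$ and $\int(1+t^a)|\tilde g-g|<\varepsilon$ that has the following property. For large $n$ there are rank rules with $r(w)^2\le h$ and $w_0=1-\int g$, whose profiles converge to $\tilde g$ weakly and in all moments.*

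**Proof.** (a) For a Borel set $D\subset[0,1]$, put $p_j=P(U_{(j)}\in D)$. Taking $\Phi(u,v)=1_D(u)\operatorname{sign}(v-\frac12)$ in (2) gives $\sum w_j^2p_j\le h\sum w_jp_j$. Since $\sum p_j=n|D|$, Cauchy–Schwarz gives $\sum w_jp_j\le nh|D|$. Thus $g_n\le1$.

Next, take $\phi$ as in (5), and put

$$
S=\sum_jw_j\phi(nhU_{(j)}),\qquad m(u)=E(S\mid U_1=u),\qquad \psi_n(t)=\int_t^\infty\phi'g_n.
$$

Given $U_1=u$, the expected weight attached to the rank of $U_1$ is $hg_n(nhu)$. Therefore $m'(u)=nh^2\phi'(nhu)g_n(nhu)$ almost everywhere, and $m(1)-m(u)=h\psi_n(nhu)$.

Projecting $S$ on sums of functions of single variables (Hájek, 1968) gives $n\operatorname{Var}m(U_1)\le\operatorname{Var}S$. Combined with (2), this yields

$$
\int\psi_n^2-\frac1{nh}\Big(\int\psi_n\Big)^2\le\int\phi^2g_n.
$$

The $\psi_n$ are uniformly bounded and have a common bounded support. They converge pointwise along any weak-star convergent subsequence of the $g_n$. In the limit we obtain (5) with constant 1. The other conditions defining $\mathcal G$ also pass to the limit.

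(b) We may assume $\int g>0$. We modify $g$ in three steps, each of which can be made arbitrarily small in the weighted $L^1$ norm.

First, let $\chi_R$ equal 1 on $[0,R]$ and 0 beyond $2R$, and let it be linear between. Put $g_1=\chi_R^2g$. Then

$$
\int_t^\infty\phi'g_1=\int_t^\infty(\phi\chi_R^2)'g-2\int_t^\infty\phi\chi_R\chi_R'g.
$$

The last term vanishes for $t>2R$, and its absolute value is at most $(2/R)(\int\phi^2g_1)^{1/2}$. Hence $\Lambda(g_1)^{1/2}\le1+\sqrt{8/R}$.

Second, note that $\Lambda(g_1(\cdot+s))\le\Lambda(g_1)$ for $s>0$. Indeed, apply (5) to the function that equals $\phi(\cdot-s)$ on $[s,\infty)$, is zero before $s-\delta$, and is linear between. Then discard $t<s$ on the left and let $\delta\to0$. By Jensen's inequality the same bound holds for the average

$$
g_2(t)=\int K(s)g_1(t+s)\,ds,
$$

where $K$ is the probability density proportional to $s^2(s_0-s)^2$ on a short interval $[0,s_0]$. The function $g_2$ is continuously differentiable and has bounded support. Cauchy–Schwarz gives $I(g_2)\le I(K)<\infty$.

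Third, multiply $g_2$ by a constant near 1 to restore the integral. This multiplies $\Lambda$ by the same constant. The dilation $G\mapsto\lambda^{-1}G(\cdot/\lambda)$ preserves the integral and divides $\Lambda$ by $\lambda$. A suitable $\lambda$ near 1 therefore gives a function $\tilde g$ with $\Lambda(\tilde g)<1$.

Apply Lemma 2 to $\tilde g$ with $b=h$. For large $n$ it gives $r(w)^2\le h$. For the ranks in use, $hj$ is bounded. The variable $nhU_{(j)}$ then has mean $hjn/(n+1)$, variance at most $h^2j\to0$, and bounded moments of every order. The asserted convergence follows. □

The continuous problem has an explicit solution. It is an extremal eigenvalue problem of the same kind as that of the strongest column (Keller, 1960), where cycloidal shapes also appear.

**Lemma 4.** *For every $T>0$,*

$$
\max_{G\in\mathcal G}\int_0^TG=1-\Delta(T).
$$

**Proof.** It suffices to treat $T\le4$, since the maximum at $T=4$ will be 1. Take $\alpha$ from (1), and put $\kappa=2\alpha/\pi\in(1,2]$ and $c=4T/\pi$. Parametrise $[0,T]$ by

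$$
t=\frac T\pi(2\beta-\sin2\beta),\qquad dt=c\sin^2\beta\,d\beta,\qquad 0\le\beta\le\frac\pi2.
$$

On this interval define

$$
g=\frac{\sin^2\kappa\beta}{\kappa^2\sin^2\beta},\qquad
\eta=\sin^2\beta,\qquad f=\frac{2\kappa}c\cot\kappa\beta. \tag{6}
$$

If $T<4$, then $f(T)<0$, and for $t>T$ we put

$$
g(t)=g(T)e^{f(T)(t-T)},\qquad \eta(t)=1,\qquad f(t)=f(T).
$$

If $T=4$, put $g=0$ beyond $T$. Concavity of the sine on $[0,\pi]$ gives $0\le g\le1$.

By (1), $c/(2\kappa^3)=1/(\alpha-\tan\alpha)$. Direct integration gives

$$
\int_0^Tg=\frac{\alpha-\sin\alpha\cos\alpha}{\alpha-\tan\alpha},\qquad
\int_T^\infty g=\frac{-\sin^2\alpha\tan\alpha}{\alpha-\tan\alpha}=\Delta(T).
$$

These two numbers add up to 1.

*The function $g$ belongs to $\mathcal G$.* Primes denote derivatives in $t$. On $(0,T)$ we have $\eta'=(2/c)\cot\beta$, and differentiation of (6) gives

$$
(g\eta)'=gf,\qquad \eta''=gf'. \tag{7}
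$$

When $T<4$, these equations also hold beyond $T$, and $\eta'$ is continuous at $T$. Put $z=\eta'-gf$. On $(0,T)$,

$$
z=\frac{\sin2\beta-\kappa^{-1}\sin2\kappa\beta}{c\sin^2\beta}>0.
$$

Positivity follows from concavity of the sine when $2\kappa\beta\le\pi$, and from the signs of the two terms otherwise. When $T<4$, we also have $z=-gf>0$ on $[T,\infty)$.

Let $q=\eta/z$. From (7) we get $z'=-g'f$ and $\eta g'=g(f-\eta')$. Hence

$$
g+qg'=g(1-g)\frac fz,\qquad q'-1=g(1-g)\frac{f^2}{z^2}.
$$

For a test function $\phi$, put $\psi(t)=\int_t^\infty\phi'g$ and $y=\psi+g\phi$. Then $y'=g'\phi$, and the last display gives the identity

$$
g\phi^2-\psi^2+(qy^2)'=g(1-g)\Big(\phi+\frac{fy}z\Big)^2.
$$

The right side and $q$ are nonnegative. Integrating, we obtain

$$
\int_0^R(g\phi^2-\psi^2)\ge-q(R)y(R)^2.
$$

If $T<4$, the boundary term vanishes for large $R$. If $T=4$, then $g=\cos^2\beta$, $q=(c/4)\tan\beta$ and $y=O(\cos^2\beta)$, so the term tends to zero as $R\uparrow4$. Thus $\Lambda(g)\le1$.

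*No member of $\mathcal G$ does better.* This is trivial for $T=4$, so let $T<4$ and $G\in\mathcal G$. Write $\Psi(t)=\int_t^\infty\phi'G$. Since $\eta(0)=0$, Fubini's theorem and (5) give

$$
-2\int\eta\phi'G=-2\int\eta'\Psi\le\int\eta'^2+\int\Psi^2\le\frac\pi c+\int\phi^2G.
$$

Take $\phi=\min(f,N)\chi_R$, and let first $R$ and then $N$ tend to infinity. The limits are justified because $\eta$ is bounded, $G$ is bounded and integrable, and $f^2$ is integrable near zero. We get

$$
\int(-2\eta f'-f^2)\,G\le\frac\pi c.
$$

The factor in parentheses equals $4\kappa^2/c^2$ on $(0,T)$, and it equals $-(4\kappa^2/c^2)\cot^2\alpha$ beyond $T$. With $W=\int_0^TG$ and $\int G\le1$, it follows that

$$
W-(1-W)\cot^2\alpha\le\frac T{\kappa^2}=\frac\alpha{\alpha-\tan\alpha}.
$$

This rearranges to $1-W\ge\Delta(T)$. □

We can now prove the main result.

**Theorem 3.** *Let $k\to\infty$, $k/n\to0$ and $k\rho_n^2\to T\in(0,\infty)$. Then*

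$$
M_n(\omega_k,\rho_n)\to\Delta(T).
$$

*In particular, the minimax error tends to zero if and only if $T\ge4$.*

**Proof.** Put $h=\rho_n^2$, so that $h\to0$, $nh\to\infty$ and $kh\to T$. For any rank rule,

$$
B_{\omega_k}(w)=1-\int_0^{kh}g_n.
$$

Take minimisers in (4). Their profiles are bounded by 1, so every subsequence has a weak-star convergent subsequence. Lemmas 3(a) and 4 give $\liminf M_n\ge\Delta(T)$.

Conversely, apply Lemma 3(b) to the maximiser in Lemma 4. This gives $\limsup M_n\le\Delta(T)+\varepsilon$ for every $\varepsilon>0$. □

At $T=4$, the curve (6) is, up to scaling of the axes, the brachistochrone: an inverted cycloid. With $\theta=2\beta$, it yields the following *cycloid rule*.

> Draw $\theta$ from the density $(2/\pi)\sin^2\theta$ on $(0,\pi)$.
>
> Put $J=\lceil k(\theta-\sin\theta)/\pi\rceil$.
>
> Impute the response of the $J$th nearest record.

**Theorem 4.** *For all $1\le k\le n$, the cycloid rule satisfies*

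$$
\rho\le\frac2{\sqrt k}+\frac{\sqrt2\,\pi}k.
$$

*If $k\to\infty$ and $k/n\to0$, every method that always returns the response of one of the $k$ nearest records has $\rho\ge(2-o(1))/\sqrt k$. This includes methods whose choice depends on the distances and the responses.*

**Proof.** The cycloid rule is the rule of Lemma 2 with $b=4/k$ and $g=\cos^2\beta$ on $[0,4]$. We have shown that $\Lambda(g)\le1$. Also $I(g)=\int_0^{\pi/2}(4/c)\,d\beta=\pi^2/8$. This gives the upper bound.

For the lower bound, suppose that $\rho^2\le T/k$ along a subsequence, with $0<T<4$. Theorem 2 gives rank rules concentrated on $1,\dots,k$ with $r(w)^2\le T/k$. Put $k'=\lceil k+k^{2/3}\rceil$. By Chebyshev's inequality,

$$
B_{\omega_{k'}}(w)\le P(U_{(k)}\ge k'/n)\to0.
$$

This contradicts (4) and Theorem 3, since $\Delta(T)>0$. □

The same reduction gives the sharp asymptotic error when the conditional distribution changes gradually.

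**Theorem 5.** *Let $\omega(u)=\min(1,Lu^a)$, with fixed $L,a>0$. If $\rho_n\to0$ and $n\rho_n^2\to\infty$, then*

$$
M_n(\omega,\rho_n)\sim C_aL\,(n\rho_n^2)^{-a},\qquad
C_a=\inf\Big\{\int t^ag:\ g\in\mathcal G,\ \int g=1\Big\}.
$$

*The constant satisfies $a\int_0^4t^{a-1}\Delta(t)\,dt\le C_a\le4^a$.*

**Proof.** Put $h=\rho_n^2$. For fixed $R$ and large $n$,

$$
\frac{(nh)^a}LB_\omega(w)\ge\int_0^Rt^ag_n+R^a\Big(1-\int_0^Rg_n\Big).
$$

Take minimisers in (4) and a subsequence that realises the lower limit of the left side. By Lemma 3(a), we may assume that their profiles converge weak-star to some $g\in\mathcal G$. Let $n\to\infty$ and then $R\to\infty$. Either the lower limit is infinite, or $\int g=1$ and it is at least $\int t^ag\ge C_a$.

When $w_0=0$, the left side is at most $\int t^ag_n$. Lemma 3(b) therefore gives the matching upper limit. The lower bound on $C_a$ follows from Lemma 4 and the tail formula for moments. The upper bound holds because the cycloid is supported on $[0,4]$. □

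## 6. Discussion

The cycloid weights decrease with the rank. The rule is therefore RKNN with a randomly chosen neighbourhood size, and its error bound in (3) is never larger than that of RKNN with the same $k$. With $k$ slightly above $4\sqrt n$, it attains the bound $n^{-1/4}$ that Dahl sought.

Suppose that other missing values are imputed from $\mathbf Z$ with independent randomisation. They are then conditionally independent of $Y^*$ given $\mathbf Z$, so the correlation bound also covers functions of those values. It is a bound for one imputed value against the rest of the file, and does not assert joint independence of the whole file.

Theorem 5 answers the question of neighbourhood size. Error and correlation have the same order when $k$ is of order $n^{2a/(2a+1)}$, which is $\sqrt n$ only for $a=1/2$. The classes $\mathcal P_\omega$ express first-order smoothness. Smaller classes, for instance with a smooth covariate density, may permit smaller errors.

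The constant 4 rests on two features of the problem. One is that the correlation bound must hold for every distribution, as in Dahl's theorem. The other is that the error is measured in total variation with unrestricted real responses, which the proof of Theorem 2 uses. The next result shows that $k^{-1/2}$ is out of reach even without the second feature.

**Proposition 1.** *Restrict both criteria of Section 2 to responses in $\{0,1\}$, and let $k<n$. Every method with $\rho(A)\le\rho$ satisfies*

$$
e_{\omega_k}(A)\ge\frac12\Big\{1-\sin\min\Big(\frac\pi2,\ \rho\sqrt n\arcsin\sqrt{k/n}\Big)\Big\}.
$$

**Proof.** Let a record be $(x_1,1)$ with probability $\sin^2\theta$ and $(x_2,0)$ otherwise, where $x_1$ is nearer to $x_0$ than $x_2$ is. The sample has Fisher information $4n$. For $p(\theta)=P_\theta(Y^*=1)$, the Cramér–Rao inequality gives

$$
|p'|\le2\rho\sqrt n\sqrt{p(1-p)}.
$$

Hence $\arcsin\sqrt p$ is Lipschitz with constant $\rho\sqrt n$.

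At $\theta=0$ the model belongs to $\mathcal P_{\omega_k}$, with $P_{x_0}$ concentrated at 0. At $\theta_1=\arcsin\sqrt{k/n}$ it belongs to this class with $P_{x_0}$ concentrated at 1. Therefore $2e_{\omega_k}(A)\ge1-\{p(\theta_1)-p(0)\}$. Finally, use $|\sin^2s-\sin^2t|\le\sin|s-t|$ for $s,t\in[0,\pi/2]$. □

For binary responses, the threshold corresponding to Theorem 3 thus lies between $\pi^2/4$ and 4. We have not determined it.

## 7. Numerical illustration

Table 1 compares the optimal error with that of subsampling and with the binary lower bound. The entries are evaluations of the formulas above.

**Table 1.** Limiting worst-case errors over $\mathcal P_{\omega_k}$ when $k\rho^2\to T$.

| | $T=0.5$ | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|---|
| Subsampling, $e^{-T}$ | 0.607 | 0.368 | 0.135 | 0.050 | 0.018 |
| Best method, $\Delta(T)$ | 0.591 | 0.328 | 0.076 | 0.007 | 0 |
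| Lower bound, binary responses | 0.175 | 0.079 | 0.006 | 0 | 0 |

The column $T=1$ corresponds to the bound $k^{-1/2}$. Any method that meets this bound has a limiting worst-case error of almost one third or more, although about $k$ valid donors are available.

## 8. Conclusion

We have studied the imputation of one real value under a distribution-free bound on its correlation with the data. Over the classes $\mathcal P_\omega$, rank rules are minimax in total variation among all methods, at every sample size. When the nearest fraction $k/n$ of the population are valid donors, formula (1) gives the limiting trade-off between error and dependence. Uniform choice among the $k$ nearest neighbours has worst-case correlation of order $k^{-1/4}$. The best possible value is asymptotically $2/\sqrt k$, and the cycloid rule attains it.

## References

Alon, N., Livni, R., Malliaris, M., Moran, S., 2019. Private PAC learning implies finite Littlestone dimension. Proc. 51st ACM Symposium on Theory of Computing, 852–860.

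Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Chaudhuri, K., Dasgupta, S., 2014. Rates of convergence for nearest neighbor classification. Advances in Neural Information Processing Systems 27.

Dahl, F.A., 2007. Convergence of random k-nearest-neighbour imputation. Comput. Statist. Data Anal. 51, 5913–5917.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510–1533.

Hájek, J., 1968. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist. 39, 325–346.

Hall, P., Samworth, R.J., 2005. Properties of bagged nearest neighbour classifiers. J. Roy. Statist. Soc. B 67, 363–379.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Keller, J.B., 1960. The shape of the strongest column. Arch. Rational Mech. Anal. 5, 275–285.

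Little, R.J.A., 1988. Missing-data adjustments in large surveys. J. Bus. Econom. Statist. 6, 287–296.

Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824–835.

Moran, S., Snir, M., Manber, U., 1985. Applications of Ramsey's theorem to decision tree complexity. J. ACM 32, 938–949.

Pashmchi, P., Benoit, J., Kanagawa, M., 2025. kNNSampler: stochastic imputations for recovering missing value distributions. Trans. Mach. Learn. Res.; arXiv:2509.08366.

Ramsey, F.P., 1930. On a problem of formal logic. Proc. London Math. Soc. 30, 264–286.

Rényi, A., 1959. On measures of dependence. Acta Math. Acad. Sci. Hungar. 10, 441–451.

Samworth, R.J., 2012. Optimal weighted nearest neighbour classifiers. Ann. Statist. 40, 2733–2763.

Stigler, S.M., 1973. The asymptotic distribution of the trimmed mean. Ann. Statist. 1, 472–477.

Stone, C.J., 1977. Consistent nonparametric regression. Ann. Statist. 5, 595–620.

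Viel, S., Truquet, L., Yamane, I., 2025. Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
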